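\documentclass[aps,pra,12pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[margin=1in,footskip=.5in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\one}{\mathds{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Xal}{X^{\mathrm{al}}}
\DeclareMathOperator{\tr}{tr}
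\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Spin alignment minimizes entropy when the backgrounds are disjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a mixture of states of $n$ qudits in which each term is an arbitrary state on some of the qudits, tensored with a fixed state $Q$ on each of the others. Call the latter qudits the background of the term. The spin alignment conjecture says that the entropy of the mixture is smallest when all free qudits are placed in the same maximal eigenvector of $Q$. We prove the conjecture when the backgrounds are pairwise disjoint, for any number of terms, any $Q$, and arbitrarily entangled free states. The result holds for the von Neumann entropy and all R\'enyi entropies of order in $[0,2]$. Together with a reduction due to Mitra, it settles the conjecture for every mixture of at most five terms. The conjecture for general backgrounds remains open. Its majorization form is known to fail already for disjoint backgrounds, and we determine by how much: in that case no unitarily invariant norm exceeds twice its aligned value, and the constant $2$ is optimal. The proofs connect the Gram operators of the mixtures with a hyperbolic polynomial. The same connection gives a dimension-free monogamy bound. If a central system is paired with each of several other systems by a rank-one positive operator, then the norm of the sum is at most the largest root of a mixed characteristic polynomial.
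\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

The more the states in a mixture overlap, the lower we expect its entropy to be. When the eigenbases of the states can be chosen freely, Fan's majorization relation makes this precise \cite{Bhatia}. When the states must respect a tensor product structure, the best choice is much harder to identify, because entangled states compete with product states. Questions of this kind lie behind many additivity problems for quantum channels.

The spin alignment conjecture of Leditzky, Leung, Siddhu, Smith and Smolin \cite{Platypus} is a basic example. Let $Q$ be a qudit state with maximal eigenvector $\ket{q_1}$, and let $\mu$ be a probability measure on the subsets of $[n]=\{1,\dots,n\}$. Choose a state $\rho_I$ of the qudits in $I$ for each $I\subseteq[n]$, and compare
\begin{align}
\label{eq:intro}
X=\sum_{I\subseteq[n]}\mu_I\,\rho_I\otimes Q^{\otimes I^c}
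\qquad\text{and}\qquad
\Xal=\sum_{I\subseteq[n]}\mu_I\,\proj{q_1}^{\otimes I}\otimes Q^{\otimes I^c}.
\end{align}
The conjecture is that the von Neumann entropy of $X$ is at least that of $\Xal$. It was posed in order to compute the quantum capacity of platypus channels, and it has since come up in entanglement distillation \cite{ASW}.

Alhejji and Knill \cite{AK} proposed the \textit{strong} conjecture that $\Xal$ majorizes $X$, along with a dual conjecture about the marginals of states with a given spectrum. They proved that $\Xal$ maximizes the Schatten norms of integer order. They also proved majorization for classical states $\rho_I$, and for two terms when $Q$ is proportional to a projector. Alhejji proved majorization for $n=2$ \cite{Alhejji}. Song and Chen then disproved the strong conjecture for three qubits \cite{SongChen}, and Alhejji and Kelson-Packer gave a counterexample with product states \cite{AKP}. Mitra proved the original conjecture for $n=3$, and more generally when each qudit lies in at most three proper subsets in the support of $\mu$ \cite{Mitra}. For qubits and product measures $\mu$, a proof by Tripodo \cite{Tripodo} is reported in Ref.~\cite{Mitra}.

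We call $I^c$ the \textit{background} of the term indexed by $I$, and we study mixtures whose backgrounds are pairwise disjoint. The main example is noise that strikes a single qudit at an unknown location,
\begin{align}
\label{eq:single}
X=\sum_{j=1}^n \mu_j\,\rho_{[n]\setminus\{j\}}\otimes Q .
\end{align}
Here each free state can be entangled across $n-1$ qudits, and no consistency between different free states is required. Both counterexamples mentioned above have this form, so majorization cannot explain why alignment should be optimal. The method of Ref.~\cite{Mitra} stops at $n=4$, since each qudit is free in $n-1$ terms.

\begin{example}
\label{ex:singlets}
In Eq.~\ref{eq:single}, take three qubits, equal weights and $Q=\one/2$. The nonzero eigenvalues of $\Xal$ are $(\frac12,\frac16,\frac16,\frac16)$. If each free state is a singlet, then those of $X$ are $(\frac14,\frac14,\frac14,\frac14)$. Thus maximally entangled states tie with the aligned ones for the R\'enyi entropy of order zero.
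\end{example}

Our main result, Thm.~\ref{thm:entropy}, is that for disjoint backgrounds
\begin{align}
\label{eq:intro-det}
\det(\one+tX)\geq\det(\one+t\Xal)\qquad\text{for all }t>0 .
\end{align}
It follows that alignment minimizes the von Neumann entropy and every R\'enyi entropy of order in $[0,2]$. There is no restriction on $n$, the local dimension, $Q$, the weights or the free states. The theorem treats qudits that are free in almost every term, while Mitra's reduction treats qudits that are free in few. Combining the two proves the conjecture for all mixtures of at most five terms, with arbitrary backgrounds (Cor.~\ref{cor:five}). We do not prove the conjecture for general $\mu$.

Our second result, Thm.~\ref{thm:two}, identifies what remains of the strong conjecture. For disjoint backgrounds, every unitarily invariant norm satisfies
\begin{align}
|||X|||\leq 2\,|||\Xal|||,
\end{align}
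and no smaller constant works in all dimensions. For comparison, the ratio in the counterexample of Ref.~\cite{SongChen} is about $1.001$. The same sharp factor separates quantum from classical states in the corresponding dual problem (Prop.~\ref{prop:dual}).

Both results come from one lemma. Write a mixture with pure free states as a sum of rank-one operators, and form the Gram operator $G$ of the vectors involved. We exhibit a hyperbolic polynomial such that $\tr(OG)\geq0$ for every $O$ in its hyperbolicity cone. This cone contains the positive definite operators and is in general much larger. The lemma also yields a monogamy bound (Thm.~\ref{thm:monogamy}). For unit vectors $w_j\in\cK\otimes\cH_j$ with reduced states $A_j$ on $\cK$, the norm of $\sum_j\proj{w_j}$ on $\cK\otimes\cH_1\otimes\cdots\otimes\cH_m$ is at most the largest root of the mixed characteristic polynomial of $A_1,\dots,A_m$. This is the polynomial that Marcus, Spielman and Srivastava introduced to solve the Kadison--Singer problem \cite{MSS}. In particular,
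\begin{align}
\label{eq:intro-monogamy}
\Big\|\sum_{j}\proj{w_j}\Big\|\leq\Big(1+\Big\|\sum_j A_j\Big\|^{1/2}\Big)^2 .
\end{align}

Several of our tools are borrowed. Shifted determinants were used for related entropy problems in Refs.~\cite{SWTF,Mitra}. Our polynomial is a linear principal minor polynomial in the sense of Ref.~\cite{BKSSS}, and it is closely related to the mixed determinant \cite{BB}. Bordered determinants and rank-one updates also appear in Sra's study of the hyperbolicity cones of mixed determinants \cite{Sra}. Differentiating in one variable at a time and applying the arithmetic-geometric mean inequality follows Gurvits \cite{Gurvits}, and the root estimate uses the barrier method of Ref.~\cite{MSS}.

Sec.~\ref{sec:prelim} collects notation and standard facts. Sec.~\ref{sec:gram} introduces the Gram operators and states the key lemmas. The main theorems are proven in Sec.~\ref{sec:results}, the dual problem is treated in Sec.~\ref{sec:dual}, and Sec.~\ref{sec:conclusion} lists open questions. The key lemmas are proven in App.~\ref{app:lemmas} and the root estimate in App.~\ref{app:barrier}. App.~\ref{app:grid} contains the construction that shows sharpness.

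\section{Mathematical preliminaries}
\label{sec:prelim}

All spaces are finite-dimensional complex inner product spaces. We write $\cS(\cH)$ for the real vector space of self-adjoint operators on $\cH$, and $\lambda_1(A)\geq\lambda_2(A)\geq\cdots$ for the eigenvalues of $A\in\cS(\cH)$. The symbol $\preceq$ denotes majorization, and $\|\cdot\|$ denotes the norm of a vector or the operator norm. Tensor factors are identified by their labels, whatever the order in which they are written. For a matrix $O$ and a set $U$ of indices, $O[U]$ is the corresponding principal submatrix. The empty matrix has determinant $1$.

For $A\geq0$, the Fan norm $\|A\|_{(k)}$ is the sum of the $k$ largest eigenvalues. It equals the maximum of $\tr(AP)$ over projectors $P$ of rank at most $k$. An inequality $\|A\|_{(k)}\leq\|B\|_{(k)}$ that holds for all $k$ extends to all unitarily invariant norms $|||\cdot|||$. The function $\log\det$ is increasing and concave on positive definite operators. See Ref.~\cite{Bhatia} for these facts.

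The R\'enyi entropy of a state $X$ is $S_\alpha(X)=(1-\alpha)^{-1}\log\tr X^\alpha$. At $\alpha=0$ and $\alpha=1$ it is defined by continuity, and $S_1$ is the von Neumann entropy. The following lemma is well known (see, for example, Sec.~4 of Ref.~\cite{Mitra}).

\begin{lem}
\label{lem:det-entropy}
Let $X$ and $Y$ be states with $\det(\one+tX)\geq\det(\one+tY)$ for all $t>0$. Then $S_\alpha(X)\geq S_\alpha(Y)$ for all $\alpha\in[0,2]$.
\end{lem}
\begin{proof}
Rescaling $t$ shows that there are constants $c_\alpha>0$ such that for all $x\geq0$,
\begin{align}
c_\alpha x^\alpha=
\begin{cases}
\int_0^\infty \log(1+tx)\,t^{-\alpha-1}\,dt, & 0<\alpha<1,\\[2pt]
\int_0^\infty \big(tx-\log(1+tx)\big)\,t^{-\alpha-1}\,dt, & 1<\alpha<2.
\end{cases}
\end{align}
Sum over the eigenvalues and use $\tr X=\tr Y$. This gives $\tr X^\alpha\geq\tr Y^\alpha$ in the first range and $\tr X^\alpha\leq\tr Y^\alpha$ in the second. The orders $0$, $1$ and $2$ follow by taking limits.
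\end{proof}

A real homogeneous polynomial $p$ on $\cS(\cH)$ will be called \textit{hyperbolic} if $p(\one)>0$ and $s\mapsto p(O+s\one)$ has only real roots for every $O$. Its \textit{hyperbolicity cone} $\Lambda(p)$ consists of those $O$ for which all these roots are negative. The determinant is hyperbolic, and its cone is the set of positive definite operators. A positive constant is hyperbolic, and its cone is the whole space. We write $\partial_Ap$ for the derivative of $p$ in the direction $A$.

\begin{lem}[G\aa rding \cite{Garding}; see also Ref.~\cite{Renegar}]
\label{lem:garding}
Let $p$ be hyperbolic and let $A$ lie in the closure of $\Lambda(p)$.
\begin{enumerate}
\item[(a)] $\Lambda(p)$ is an open convex cone, and it is the connected component of $\{p\neq0\}$ that contains $\one$. In particular, $p>0$ on $\Lambda(p)$, and $\Lambda(p)+A\subseteq\Lambda(p)$.
\item[(b)] For $O\in\Lambda(p)$, all roots of $s\mapsto p(O+sA)$ are real and negative.
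\item[(c)] If $\partial_Ap(\one)>0$, then $\partial_Ap$ is hyperbolic and $\Lambda(p)\subseteq\Lambda(\partial_Ap)$.
\end{enumerate}
\end{lem}

Parts (b) and (c) are often stated for $A\in\Lambda(p)$. They extend to the closure by approximating $A$ with $A+\varepsilon\one$, using Hurwitz's theorem and the openness of $\Lambda(p)$. We often use part (a) as follows: if a segment starts in $\Lambda(p)$ and $p$ does not vanish on it, then the whole segment lies in $\Lambda(p)$.

Finally, the \textit{mixed characteristic polynomial} of positive semi-definite operators $A_1,\dots,A_m$ on $\cK$ is
\begin{align}
\label{eq:mcp}
\chi[A_1,\dots,A_m](x)=\prod_{j=1}^m(1-\partial_{z_j})\,\det\Big(x\one+\sum_{j=1}^m z_jA_j\Big)\Big|_{z=0}.
\end{align}
It is monic and has only real roots \cite{MSS}. The roots sum to $\sum_j\tr A_j$, so the largest is non-negative.

\section{Disjoint backgrounds and their Gram operators}
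\label{sec:gram}

\begin{definition} (Disjoint backgrounds).
Following Ref.~\cite{AK}, we call $X$ in Eq.~\ref{eq:intro} an \textit{alignment operator}. It has \textit{disjoint backgrounds} if the sets $I^c$ with $\mu_I>0$ are pairwise disjoint.
\end{definition}

Suppose this is so, and let $I_1,\dots,I_m$ be the sets in the support of $\mu$. Group the qudits in $I_j^c$ into one system $\cH_j$, and group the remaining qudits into $\cH_0$. An empty group is the space $\mathbb{C}$. Put
\begin{align}
\cH=\bigotimes_{i=0}^m\cH_i,\qquad \cH_{\hat\jmath}=\bigotimes_{i\neq j}\cH_i,\qquad d_j=\dim\cH_j .
\end{align}
With $Q_j=\mu_{I_j}Q^{\otimes I_j^c}$, the alignment operator becomes
\begin{align}
\label{eq:X}
X=\sum_{j=1}^m\rho_j\otimes Q_j ,
\end{align}
where $\rho_j$ is a state on $\cH_{\hat\jmath}$. From now on we allow arbitrary spaces $\cH_j$ and arbitrary operators $Q_j\geq0$ in Eq.~\ref{eq:X}. To define $\Xal$ in this generality, fix unit vectors $u_i\in\cH_i$, with $u_i$ a maximal eigenvector of $Q_i$ for $i\geq1$, and let $\rho_j$ be the projector onto $\bigotimes_{i\neq j}u_i$. Up to zeros, the eigenvalues of $\Xal$ are
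\begin{align}
\label{eq:aligned-spectrum}
\sum_{j=1}^m\lambda_1(Q_j)\qquad\text{and}\qquad\lambda_i(Q_j),\quad j\in[m],\ 2\leq i\leq d_j .
\end{align}

Let $\cE=\bigoplus_{j=1}^m\cH_j$, and let $E_j$ be the projector onto the $j$th summand. In what follows, a \textit{tuple} is a list $\psi=(\psi_1,\dots,\psi_m)$ of vectors $\psi_j\in\cH_{\hat\jmath}$, not necessarily normalized.

\begin{definition} (Gram operator).
For a tuple $\psi$, define $V_\psi:\cE\to\cH$ by
\begin{align}
V_\psi(a_1\oplus\cdots\oplus a_m)=\sum_{j=1}^m\psi_j\otimes a_j .
\end{align}
The \textit{Gram operator} of $\psi$ is $G_\psi=V_\psi^*V_\psi\in\cS(\cE)$.
\end{definition}

Directly from the definition,
\begin{align}
\label{eq:gram-basic}
E_jG_\psi E_j=\|\psi_j\|^2E_j,\qquad
V_\psi\Big(\bigoplus_jQ_j\Big)V_\psi^*=\sum_j\proj{\psi_j}\otimes Q_j .
\end{align}
Positivity and the first identity alone say little about the spectrum of $G_\psi$. We need constraints that reflect the tensor product structure, and we obtain them from the following polynomials. Fix an orthonormal basis of each $\cH_j$. Together these form a basis $(e_b)_b$ of $\cE$, whose indices fall into $m$ blocks.

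\begin{definition} (Transversal polynomials).
A \textit{transversal} of $J\subseteq[m]$ is a set that consists of one index from each block in $J$. For $0\leq k\leq m$ and $O\in\cS(\cE)$, put
\begin{align}
h_k(O)=\sum_{U\text{ transversal of }[k]}\det O[U].
\end{align}
In particular, $h_0=1$.
\end{definition}

The next three lemmas are proven in App.~\ref{app:lemmas}.

\begin{lem}
\label{lem:hyperbolic}
Each $h_k$ is hyperbolic, and $\Lambda(\det)\subseteq\Lambda(h_m)\subseteq\Lambda(h_{m-1})\subseteq\cdots\subseteq\Lambda(h_0)$.
\end{lem}

\begin{lem} (The positivity lemma)
\label{lem:positivity}
Let $k\in[m]$ and $O\in\Lambda(h_k)$. If $\psi$ is a tuple with $\psi_j=0$ for all $j>k$, then
\begin{align}
\label{eq:positivity}
\tr(OG_\psi)\geq\frac{h_k(O)}{h_{k-1}(O)}\,\|\psi_k\|^2\geq0 .
\end{align}
\end{lem}

The last lemma measures how far $\Lambda(h_m)$ extends beyond the positive definite operators.

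\begin{lem} (The deflation lemma)
\label{lem:deflation}
For each positive definite $O\in\cS(\cE)$ there are $\kappa_1,\dots,\kappa_m>0$ such that
\begin{align}
\label{eq:deflation}
\tilde O:=O-\sum_{j=1}^m\frac{d_j-1}{d_j}\,\kappa_jE_j\in\Lambda(h_m)
\qquad\text{and}\qquad
h_m(\tilde O)\prod_{j=1}^m\kappa_j^{\,d_j-1}\geq\det O .
\end{align}
\end{lem}

\section{Results}
\label{sec:results}

\subsection*{A. A determinant inequality of Oppenheim type}

For an $m\times m$ matrix $\Gamma$ and an operator $G$ on $\cE$, write $\Gamma\circ G=\sum_{i,j}\Gamma_{ij}E_iGE_j$.

\begin{thm}
\label{thm:oppenheim}
Let $\psi$ be a tuple of unit vectors and let $\Gamma$ be positive definite. Then
\begin{align}
\det(\Gamma\circ G_\psi)\geq\det\Gamma\,\prod_{j=1}^m\Gamma_{jj}^{\,d_j-1}.
\end{align}
\end{thm}

When $d_1=\cdots=d_m=1$, the operator $G_\psi$ is an arbitrary correlation matrix, and this is Oppenheim's inequality \cite{Oppenheim}.

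\begin{proof}
Conjugating $\Gamma$ by a positive diagonal matrix multiplies both sides by the same factor, so we may assume that $\Gamma_{jj}=1$ for all $j$. By the Cholesky factorization with the order of the indices reversed, $\Gamma=L^*L$ with $L$ lower triangular. For $k\in[m]$, define the tuple $\psi^{(k)}=(L_{kj}\psi_j)_{j=1}^m$. Its entries vanish for $j>k$, and
\begin{align}
M:=\Gamma\circ G_\psi=\sum_{k=1}^mG_{\psi^{(k)}} .
\end{align}
The same computation with any factorization shows that $\Gamma'\circ G_\psi\geq0$ whenever $\Gamma'\geq0$. Taking $\Gamma'=\Gamma-\varepsilon\one$ for small $\varepsilon>0$ gives $M\geq\varepsilon\one$.

Apply Lem.~\ref{lem:deflation} to $O=M^{-1}$, and put $N=\sum_jd_j=\dim\cE$. Since $\tr(E_jM)=d_j$, Lem.~\ref{lem:hyperbolic} and Lem.~\ref{lem:positivity} give
\begin{align}
N=\tr(OM)&=\sum_{j=1}^m(d_j-1)\kappa_j+\sum_{k=1}^m\tr(\tilde OG_{\psi^{(k)}})\nonumber\\
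&\geq\sum_{j=1}^m(d_j-1)\kappa_j+\sum_{k=1}^m|L_{kk}|^2\frac{h_k(\tilde O)}{h_{k-1}(\tilde O)} .
\end{align}
Count $\kappa_j$ with multiplicity $d_j-1$. The last line is then a sum of $N$ positive numbers whose mean is at most $1$. Hence their product is at most $1$:
\begin{align}
1\geq\det\Gamma\cdot h_m(\tilde O)\prod_j\kappa_j^{\,d_j-1}\geq\det\Gamma\cdot\det O=\frac{\det\Gamma}{\det M}.
\end{align}
This is the claim.
\end{proof}

\subsection*{B. R\'enyi entropies of order at most two}

\begin{thm}
\label{thm:entropy}
Let $X$ be as in Eq.~\ref{eq:X}. Then for all $t>0$,
\begin{align}
\label{eq:main}
\det(\one+tX)\geq\Big(1+t\sum_{j=1}^m\lambda_1(Q_j)\Big)\prod_{j=1}^m\prod_{i=2}^{d_j}\big(1+t\lambda_i(Q_j)\big)=\det(\one+t\Xal).
\end{align}
Consequently, every alignment operator with disjoint backgrounds satisfies $S_\alpha(X)\geq S_\alpha(\Xal)$ for all $\alpha\in[0,2]$.
\end{thm}

\begin{proof}
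The equality in Eq.~\ref{eq:main} is Eq.~\ref{eq:aligned-spectrum}, and the last assertion follows from Lem.~\ref{lem:det-entropy}. To prove the inequality, absorb $t$ into the $Q_j$. By concavity of $\log\det$ we may take $\rho_j=\proj{\psi_j}$ for unit vectors $\psi_j$, and by continuity we may take each $Q_j$ to be invertible. Put $G=G_\psi$ and $\nu_j=\lambda_1(Q_j)$.

For positive definite $R=\bigoplus_jR_j$ on $\cE$, define
\begin{align}
F(R)=\frac{\det(R+G)}{\prod_j\det(R_j+\one)} .
\end{align}
The derivative of $\log F$ in a direction $\bigoplus_jY_j\geq0$ is
\begin{align}
\sum_j\tr\Big(Y_j\big[\big((R+G)^{-1}\big)_{jj}-(R_j+\one)^{-1}\big]\Big).
\end{align}
The $j$th diagonal block of $R+G$ is $R_j+\one$. By the Schur complement formula, a diagonal block of the inverse of a positive definite operator dominates the inverse of that diagonal block. So the derivative is non-negative, and $F$ is non-decreasing. Since $Q_j^{-1}\geq\nu_j^{-1}\one$, Eq.~\ref{eq:gram-basic} and the identity $\det(\one+AB)=\det(\one+BA)$ yield
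\begin{align}
\frac{\det(\one+X)}{\prod_j\det(\one+Q_j)}
=F\Big(\bigoplus_jQ_j^{-1}\Big)\geq F\Big(\bigoplus_j\nu_j^{-1}\one\Big)
=\frac{\det(\Gamma\circ G)}{\prod_j(1+\nu_j)^{d_j}},
\end{align}
where $\Gamma_{ij}=\delta_{ij}+\sqrt{\nu_i\nu_j}$. We have $\Gamma_{jj}=1+\nu_j$ and $\det\Gamma=1+\sum_j\nu_j$. By Thm.~\ref{thm:oppenheim}, the right-hand side is at least $(1+\sum_j\nu_j)/\prod_j(1+\nu_j)$. Multiplying by $\prod_j\det(\one+Q_j)$ gives Eq.~\ref{eq:main}.
\end{proof}

\begin{remark}
If $Q$ is maximally mixed, the support of $\mu$ may also contain $I=\emptyset$. That term is a multiple of the identity. Adding it changes $t$ and multiplies both sides of Eq.~\ref{eq:main} by the same factor.
\end{remark}

\subsection*{C. Mixtures of at most five terms}

Return to Eq.~\ref{eq:intro} with $Q$ fixed, and allow $\mu$ to be any non-negative measure. Call a family $\cF$ of subsets of $[n]$ \textit{good} if $\det(\one+X)\geq\det(\one+\Xal)$ for all $\mu$ supported in $\cF$ and all choices of the states $\rho_I$. Rescaling $\mu$ shows that good families satisfy Eq.~\ref{eq:intro-det}. By Thm.~\ref{thm:entropy}, a family with pairwise disjoint complements is good. The following two reductions are due to Mitra (Lemma~3 and Sec.~4 of Ref.~\cite{Mitra}). We reproduce the short argument in the form that we need.

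\begin{lem}[Mitra]
\label{lem:mitra}
Let $\cF$ be a family of subsets of $[n]$.
\begin{enumerate}
\item[(a)] If $\cF$ is good, then so is $\cF\cup\{[n]\}$.
\item[(b)] Suppose that qudit $n$ lies in at most three members of $\cF$. If $\{I\setminus\{n\}:I\in\cF\}$ is a good family of subsets of $[n-1]$, then $\cF$ is good.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By concavity we may take the added term to be $\nu\proj{\phi}$ for a unit vector $\phi$. It multiplies $\det(\one+X)$ by $1+\nu\bra\phi(\one+X)^{-1}\ket\phi$. Since $\|X\|\leq\sum_I\mu_I\lambda_1(Q)^{|I^c|}=\|\Xal\|$, this factor is at least $1+\nu/(1+\|\Xal\|)$, which is its value in the aligned case.

(b) Write $X=B\otimes Q+C$, where $C$ collects the terms with $n\in I$. Put $\lambda_i=\lambda_i(Q)$. We claim that
\begin{align}
\label{eq:one-site}
\det(\one+X)\geq\det(\one+\lambda_1B+C')\prod_{i\geq2}\det(\one+\lambda_iB),
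\end{align}
where $C'$ is obtained from $C$ by replacing each $\rho_I$ with some state on $I\setminus\{n\}$. This is clear if $C=0$. Otherwise let $K=(\one+\lambda_1B)^{-1}$, so that $(\one+B\otimes Q)^{-1}\geq K\otimes\one$. Then
\begin{align}
\det(\one+X)\geq\det(\one+B\otimes Q)\,f(\one),\qquad f(T):=\det\big(\one+C^{1/2}(K\otimes T)C^{1/2}\big).
\end{align}
Let $\sigma_I$ be the marginals on qudit $n$ of the states $\rho_I$ that occur in $C$, and let $P$ project onto the span of their supports. The operators $T\geq0$ with $T=PTP$ and $\tr(T\sigma_I)=1$ for all these $I$ form a compact convex set. It contains $P$, and $f(P)=f(\one)$. The concave function $\log f$ attains its minimum on this set at an extreme point. An extreme point of rank $r$ has $r^2\leq3$, since otherwise some nonzero self-adjoint perturbation within its support preserves all the trace constraints. Hence $f(\one)\geq f(\proj v)=\det(\one+KC')$ for a vector $v$ such that each $\bra v\rho_I\ket v$ is a state, where $C'=\bra vC\ket v$. This proves Eq.~\ref{eq:one-site}.

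By hypothesis, each factor on the right of Eq.~\ref{eq:one-site} is at least its aligned value. The product of the aligned values is $\det(\one+\Xal)$.
\end{proof}

\begin{cor}
\label{cor:five}
Suppose that the support of the probability measure $\mu$ contains at most five proper subsets of $[n]$. Then $S_\alpha(X)\geq S_\alpha(\Xal)$ for all $\alpha\in[0,2]$, all $Q$ and all states $\rho_I$.
\end{cor}

\begin{proof}
We show by induction on $n$ that every family with at most five proper members is good. The case $n=0$ is trivial. By Lem.~\ref{lem:mitra}(a) we may discard $[n]$, which leaves at most five members. If some qudit lies in at most three of them, relabel it as $n$ and apply Lem.~\ref{lem:mitra}(b) and the induction hypothesis. Otherwise each qudit is missing from at most one member. Then the complements are pairwise disjoint, and Thm.~\ref{thm:entropy} applies. Lem.~\ref{lem:det-entropy} completes the proof.
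\end{proof}

The same argument covers every family that the two reductions bring to one with disjoint complements. For example, the backgrounds may share a common core and be disjoint outside of it.

\subsection*{D. A monogamy bound}

Let $\cK$ be another space and let $w_j\in\cK\otimes\cH_j$ for $j\in[m]$. There is a unique operator $W:\cE\to\cK$ such that $w_j=\sum_{b}We_b\otimes e_b$ for each $j$, where $b$ runs over block $j$. The reduced operator of $w_j$ on $\cK$ is
\begin{align}
A_j:=\tr_{\cH_j}\proj{w_j}=WE_jW^* .
\end{align}
For every tuple $\psi$ we have $\sum_jw_j\otimes\psi_j=\sum_bWe_b\otimes V_\psi e_b$, with $b$ now running over all indices. Therefore
\begin{align}
\label{eq:pairing}
\Big\|\sum_{j=1}^mw_j\otimes\psi_j\Big\|^2=\tr(OG_\psi),\qquad O=(W^*W)^{T},
\end{align}
where the transpose is taken in the basis $(e_b)_b$.

\begin{thm}
\label{thm:monogamy}
The norm of the operator $H=\sum_{j=1}^m\proj{w_j}\otimes\one_{\hat\jmath}$ on $\cK\otimes\cH$ is at most the largest root of $\chi[A_1,\dots,A_m]$. Moreover, every tuple $\psi$ satisfies
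\begin{align}
\label{eq:monogamy}
\Big\|\sum_{j=1}^mw_j\otimes\psi_j\Big\|\leq
\Big(\sum_{j=1}^m\|w_j\|^2\|\psi_j\|^2\Big)^{1/2}
+\Big\|\sum_{j=1}^mA_j\Big\|^{1/2}\Big(\sum_{j=1}^{m-1}\|\psi_j\|^2\Big)^{1/2}.
\end{align}
\end{thm}

\begin{proof}
We have $H=ZZ^*$ for the map $Z:\psi\mapsto\sum_jw_j\otimes\psi_j$ on $\bigoplus_j\cH_{\hat\jmath}$. Hence $\|H\|$ is the maximum of Eq.~\ref{eq:pairing} subject to $\sum_j\|\psi_j\|^2=1$.

For $J\subseteq[m]$, let $c_J$ be the sum of $\det O[U]$ over the transversals $U$ of $J$. The operators $O$ and $W^*W$ have the same principal minors. Expanding in these minors shows that $c_J$ is the coefficient of $\prod_{j\in J}z_j$ in
\begin{align}
\det\Big(\one+\sum_jz_jA_j\Big)=\det\Big(\one+W^*W\sum_jz_jE_j\Big).
\end{align}
Put $D=\sum_jE_j/d_j$. Expanding each minor of $xD-O$ in the same way gives
\begin{align}
h_m(xD-O)=\sum_{J\subseteq[m]}(-1)^{|J|}c_J\,x^{m-|J|}=x^{m-\dim\cK}\,\chi[A_1,\dots,A_m](x)
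\end{align}
for $x>0$. Let $x_*\geq0$ be the largest root of $\chi[A_1,\dots,A_m]$. For large $x$ the operator $xD-O$ is positive definite, and $h_m(xD-O)>0$ for all $x>x_*$. Hence $xD-O\in\Lambda(h_m)$ for all $x>x_*$. By Lem.~\ref{lem:positivity},
\begin{align}
\tr(OG_\psi)\leq x\tr(DG_\psi)=x\sum_j\|\psi_j\|^2 .
\end{align}
This proves that $\|H\|\leq x_*$.

For Eq.~\ref{eq:monogamy} we may assume that the $w_j$ are not all zero, and rescale them so that $\|\sum_jA_j\|=1$. Fix $\delta\in(0,1)$ and $\varepsilon>0$, and put
\begin{align}
x_j=\frac{\|w_j\|^2}{1-\delta}+\frac1\delta\quad(j<m),\qquad x_m=\frac{\|w_m\|^2}{1-\delta}+\varepsilon .
\end{align}
By Lem.~\ref{lem:barrier} in App.~\ref{app:barrier}, all roots of $\chi[A_1/x_1,\dots,A_m/x_m]$ are less than $1$. Apply the first assertion to the vectors $w_j/\sqrt{x_j}$ and the tuple $(\sqrt{x_j}\,\psi_j)_j$. This gives $\|\sum_jw_j\otimes\psi_j\|^2\leq\sum_jx_j\|\psi_j\|^2$. Now let $\varepsilon\to0$ and use $\inf_\delta\big(\frac a{1-\delta}+\frac b\delta\big)=(\sqrt a+\sqrt b)^2$ for $a,b\geq0$.
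\end{proof}

Eq.~\ref{eq:intro-monogamy} is an immediate consequence. It bounds the sum of the fidelities that the marginals of a single state on $\cK\otimes\cH$ can have with the targets $w_j$. When all systems have dimension $d$ and all targets are maximally entangled, the exact norm is known to be $1+(m-1)/d$ (see, for example, Ref.~\cite{Jorquera}). For general targets, the construction in App.~\ref{app:grid} attains Eq.~\ref{eq:intro-monogamy} asymptotically.

\begin{cor}
\label{cor:gram}
If $\psi$ is a tuple of unit vectors and $0\leq O\leq\one$ on $\cE$, then
\begin{align}
\tr(OG_\psi)\leq\big(\sqrt{\tr O}+\sqrt{m-1}\big)^2 .
\end{align}
\end{cor}
\begin{proof}
Take $\cK=\cE$ and $W=(O^T)^{1/2}$. Then $\sum_jA_j=O^T\leq\one$ and $\sum_j\|w_j\|^2=\tr O$. Combine Eq.~\ref{eq:pairing} with Eq.~\ref{eq:monogamy}.
\end{proof}

\subsection*{E. Unitarily invariant norms}

\begin{thm}
\label{thm:two}
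Let $X$ be as in Eq.~\ref{eq:X}. Then $|||X|||\leq2\,|||\Xal|||$ for every unitarily invariant norm. Conversely, for each $c<2$ there are a local dimension $d$, an alignment operator $X$ with disjoint backgrounds and $Q=\one/d$, and an integer $k$ such that $\|X\|_{(k)}>c\,\|\Xal\|_{(k)}$.
\end{thm}

\begin{proof}
The converse is Prop.~\ref{prop:sharp} in App.~\ref{app:grid}. For the upper bound it suffices to treat the Fan norms, and by convexity we may take $\rho_j=\proj{\psi_j}$. For $s\geq0$, let $P_j(s)$ be the spectral projector of $Q_j$ for the eigenvalues greater than $s$. Then
\begin{align}
X=\int_0^\infty X(s)\,ds,\qquad X(s):=\sum_j\proj{\psi_j}\otimes P_j(s).
\end{align}
Let $m(s)$ be the number of nonzero $P_j(s)$, and let $r(s)=\sum_j\rank P_j(s)=\tr X(s)$.

Suppose that $m(s)\geq1$. Replacing each nonzero $P_j(s)$ by the identity can only increase $X(s)$. By Eq.~\ref{eq:gram-basic}, the resulting operator has the same nonzero spectrum as the Gram operator of a tuple of $m(s)$ unit vectors, with the unused systems absorbed into $\cH_0$. So Cor.~\ref{cor:gram} gives $\|X(s)\|_{(k)}\leq(\sqrt k+\sqrt{m(s)-1})^2\leq2(m(s)+k-1)$. Also $\|X(s)\|_{(k)}\leq r(s)$. Hence
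\begin{align}
\label{eq:layer}
\|X(s)\|_{(k)}\leq2\big(m(s)+\min\{r(s)-m(s),\,k-1\}\big),
\end{align}
and this holds trivially when $m(s)=0$.

The integral of $m(s)$ is $\sum_j\lambda_1(Q_j)$. The number $r(s)-m(s)$ counts the eigenvalues $\lambda_i(Q_j)$ with $i\geq2$ that exceed $s$, so the integral of the minimum is the sum of the $k-1$ largest of these eigenvalues. By Eq.~\ref{eq:aligned-spectrum}, the right-hand side of Eq.~\ref{eq:layer} integrates to $2\|\Xal\|_{(k)}$. The triangle inequality finishes the proof.
\end{proof}

\section{The dual problem}
\label{sec:dual}

Alhejji and Knill conjectured that, among states whose spectrum is majorized by a given probability vector $p$, any sum of continuous, convex, unitarily invariant functions of the marginals is maximized by a classical state \cite{AK}. Here classical means diagonal in a fixed product basis. Their motivating case is a weighted sum of largest eigenvalues. For disjoint backgrounds it reads
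\begin{align}
\label{eq:dual}
\text{maximize}\quad\sum_{j=1}^m\nu_j\,\lambda_1(\tau_{\hat\jmath})\qquad\text{subject to}\quad\lambda(\tau)\preceq p,
\end{align}
where $\nu_j\geq0$, $\tau$ is a state on $\cH$, and $\tau_{\hat\jmath}=\tr_{\cH_j}\tau$. The example of Ref.~\cite{SongChen} already implies that classical states need not be optimal here. Our results determine the largest possible advantage.

\begin{prop}
\label{prop:dual}
The optimal value of Eq.~\ref{eq:dual} is at most twice the optimal value over classical states. No constant smaller than $2$ has this property for all instances.
\end{prop}

\begin{proof}
Order $p$ non-increasingly. Given a feasible $\tau$, let $\psi_j$ be a unit maximal eigenvector of $\tau_{\hat\jmath}$, and let $X=\sum_j\proj{\psi_j}\otimes\nu_j\one$. The objective value of $\tau$ is
\begin{align}
\label{eq:dual-chain}
\tr(\tau X)\leq\sum_ip_i\lambda_i(X)\leq2\sum_ip_i\lambda_i(\Xal),
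\end{align}
where the second inequality follows from Thm.~\ref{thm:two} and summation by parts. We may take $\Xal$ to be classical. The last sum then equals $\tr(\tau'\Xal)$ for a classical state $\tau'$ with spectrum $p$, and this is at most the objective value of $\tau'$.

For sharpness, take $X$ and $k$ from Prop.~\ref{prop:sharp}, with the corresponding weights $\nu_j=1/(md)$, and let $p$ be uniform on $k$ points. The normalized projector onto $k$ leading eigenvectors of $X$ has objective value at least $\|X\|_{(k)}/k$. If $\tau$ is classical, then the maximal eigenvectors of its marginals can be chosen to be basis vectors. The alignment operator built from them is majorized by $\Xal$, by the classical spin alignment theorem in Sec.~IV\,B of Ref.~\cite{AK}. By the first inequality in Eq.~\ref{eq:dual-chain}, the objective value of $\tau$ is then at most $\|\Xal\|_{(k)}/k$.
\end{proof}

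For equal weights there is an explicit constraint on the marginals that does not involve the dimensions.

\begin{prop}
\label{prop:marginals}
Every state $\tau$ on $\cH$ satisfies
\begin{align}
\sum_{j=1}^m\lambda_1(\tau_{\hat\jmath})\leq\Big(1+\sqrt{(m-1)\lambda_1(\tau)}\Big)^2 .
\end{align}
\end{prop}

\begin{proof}
Choose $\psi$ as in the previous proof. By the polar decomposition, $V_\psi V_\psi^*=UG_\psi U^*$ for a partial isometry $U$. The left-hand side is $\tr(\tau V_\psi V_\psi^*)=\lambda_1(\tau)\tr(OG_\psi)$, where $O=U^*\tau U/\lambda_1(\tau)$. Since $0\leq O\leq\one$ and $\tr O\leq1/\lambda_1(\tau)$, the claim follows from Cor.~\ref{cor:gram}.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

For disjoint backgrounds, alignment is exactly optimal for the R\'enyi entropies of order at most two, and it is optimal up to a sharp factor of two for unitarily invariant norms. Three questions seem to be the natural next steps.

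\begin{enumerate}
\item (\textbf{Overlapping backgrounds}) Does Eq.~\ref{eq:intro-det} hold for every $\mu$? The proof of the positivity lemma uses disjointness at one point. The system $\cH_k$ is the background of a single term, so each of its basis vectors contributes a rank-one update, and the transversal polynomials are affine along such updates. A qudit shared by several backgrounds leads to updates of higher rank.

\item (\textbf{A constant-factor strong conjecture}) Is there a constant $C$ such that $\|X\|_{(k)}\leq C\|\Xal\|_{(k)}$ for all alignment operators and all $k$? By Thm.~\ref{thm:two}, one would need $C\geq2$. Any finite $C$ would prove the original conjecture. Indeed, $X^{\otimes N}$ is again an alignment operator, so the Schatten norms would satisfy $\|X\|_\alpha^N\leq C\|\Xal\|_\alpha^N$ for all $N$ and all $\alpha>1$. One could then let $N\to\infty$ and $\alpha\to1$.

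\item (\textbf{Orders above two}) Does alignment minimize the R\'enyi entropies of all orders when the backgrounds are disjoint? Integer orders are covered by Ref.~\cite{AK}. Lem.~\ref{lem:det-entropy} gives no information about non-integer orders greater than two.
\end{enumerate}

\appendix

\section{The positivity and deflation lemmas}
\label{app:lemmas}

We interpolate between the determinant and $h_m$. For $0\leq j\leq m$, let $g_j(O)$ be the sum of $\det O[U]$ over the sets $U$ that contain exactly one index from each of the blocks $1,\dots,j$ and all indices from the remaining blocks. Thus $g_0=\det$ and $g_m=h_m$. For $j\in[m]$, let $f_j(O)$ be the sum that defines $g_{j-1}(O)$, with block $j$ removed from each $U$.

Adding $sE_j$ to $O$ adds $s$ to the diagonal entries in block $j$. Expanding each minor in $s$ gives
\begin{align}
g_{j-1}(O+sE_j)&=f_j(O)\,s^{d_j}+g_j(O)\,s^{d_j-1}+(\text{terms of lower degree in }s),\label{eq:expand1}\\
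g_j(O+sE_j)&=g_j(O)+d_jf_j(O)\,s,\label{eq:expand2}\\
h_j(O+sE_j)&=h_j(O)+d_jh_{j-1}(O)\,s.\label{eq:expand3}
\end{align}

\begin{proof}[Proof of Lem.~\ref{lem:hyperbolic}]
By these identities,
\begin{align}
\partial_{E_j}^{\,d_j-1}g_{j-1}=(d_j-1)!\,g_j,\qquad \partial_{E_j}g_j=d_jf_j,\qquad\partial_{E_j}h_j=d_jh_{j-1}.
\end{align}
So, up to positive constants, all these polynomials arise from the determinant by repeated differentiation in the directions $E_j$. Each derivative along the way is a nonempty positive combination of principal minors, and is therefore positive at $\one$. Each $E_j$ lies in the closure of $\Lambda(\det)$. Repeated application of Lem.~\ref{lem:garding}(c) shows that all these polynomials are hyperbolic, that
\begin{align}
\label{eq:cones}
\Lambda(\det)=\Lambda(g_0)\subseteq\cdots\subseteq\Lambda(g_m)=\Lambda(h_m)\subseteq\cdots\subseteq\Lambda(h_0),
\end{align}
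and that $\Lambda(g_j)\subseteq\Lambda(f_j)$.
\end{proof}

In particular, every positive semi-definite operator lies in the closure of each of these cones.

\begin{proof}[Proof of Lem.~\ref{lem:positivity}]
The ratio in Eq.~\ref{eq:positivity} is positive by Lem.~\ref{lem:hyperbolic}. We use induction on $k$. From the previous step we need only that $\tr(O'G_{\psi'})\geq0$ whenever $O'\in\Lambda(h_{k-1})$ and $\psi'_j=0$ for all $j\geq k$. For $k=1$ this holds because $G_{\psi'}=0$.

Let $b$ be an index in block $k$, and let $\ell_b=Oe_b$ be the corresponding column of $O$. For a square matrix $M$, a vector $\ell$ and scalars $s,o$,
\begin{align}
\det(M+s\,\ell\ell^*)=\det M+s\,\ell^*\adj(M)\,\ell,\qquad
\det\begin{pmatrix}M&\ell\\ \ell^*&o\end{pmatrix}=o\det M-\ell^*\adj(M)\,\ell .
\end{align}
Apply these with $M=O[U]$ and with $\ell$ the restriction of $\ell_b$ to $U$, and sum over the transversals $U$ of $[k-1]$. We find real numbers $\beta_b$ such that
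\begin{align}
\label{eq:beta}
h_{k-1}\big(O+s\proj{\ell_b}\big)=h_{k-1}(O)\,(1+s\beta_b),\qquad
h_k(O)=h_{k-1}(O)\sum_b(O_{bb}-\beta_b).
\end{align}
Here and below, sums over $b$ run over block $k$. For $k=1$ we have $\beta_b=0$.

For $s\geq0$ the operator $O+s\proj{\ell_b}$ lies in $\Lambda(h_{k-1})$, so the first identity forces $\beta_b\geq0$. Choose any $s_b>\beta_b$. By the same identity, $h_{k-1}$ is positive on the segment from $O$ to $O-\proj{\ell_b}/s_b$. Hence
\begin{align}
\label{eq:update}
O-\proj{\ell_b}/s_b\in\Lambda(h_{k-1}).
\end{align}

Let $\Pi_b$ be the projector $\proj{e_b}$ acting on the tensor factor $\cH_k$. For $j<k$, this factor occurs in $\cH_{\hat\jmath}$, so we may define the tuple
\begin{align}
\psi^b=(\Pi_b\psi_1,\dots,\Pi_b\psi_{k-1},0,\dots,0).
\end{align}
Put $\phi_b=\psi_k\otimes e_b\in\cH$. Its norm is $\|\psi_k\|$ for every $b$. By the definition of $V_\psi$, we have $\Pi_bV_\psi=V_{\psi^b}+\ket{\phi_b}\bra{e_b}$. Since the $\Pi_b$ sum to the identity,
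\begin{align}
\label{eq:branches}
\tr(OG_\psi)&=\sum_b\tr\big(\Pi_bV_\psi OV_\psi^*\Pi_b\big)\nonumber\\
&=\sum_b\Big(\tr(OG_{\psi^b})+2\operatorname{Re}\langle\phi_b,V_{\psi^b}\ell_b\rangle+O_{bb}\|\psi_k\|^2\Big).
\end{align}
The induction hypothesis and Eq.~\ref{eq:update} give $\tr(OG_{\psi^b})\geq\|V_{\psi^b}\ell_b\|^2/s_b$. Completing the square,
\begin{align}
\frac{\|V_{\psi^b}\ell_b\|^2}{s_b}+2\operatorname{Re}\langle\phi_b,V_{\psi^b}\ell_b\rangle\geq-s_b\|\psi_k\|^2 .
\end{align}
So Eq.~\ref{eq:branches} is at least $\sum_b(O_{bb}-s_b)\|\psi_k\|^2$. Let $s_b$ decrease to $\beta_b$ and use the second identity in Eq.~\ref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:deflation}]
Put $O_0=O\in\Lambda(g_0)$, and suppose that $O_{j-1}\in\Lambda(g_{j-1})$ has been constructed. Then $c:=f_j(O_{j-1})$ is positive, because $\Lambda(g_{j-1})\subseteq\Lambda(g_j)\subseteq\Lambda(f_j)$. By Eq.~\ref{eq:expand1} and Lem.~\ref{lem:garding}(b),
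\begin{align}
g_{j-1}(O_{j-1}+sE_j)=c\prod_{i=1}^{d_j}(s+\sigma_i)
\end{align}
with all $\sigma_i>0$. Let $\kappa_j$ be the arithmetic mean of the $\sigma_i$. Comparing coefficients in Eq.~\ref{eq:expand1} gives $g_j(O_{j-1})=c\,d_j\kappa_j$. So by Eq.~\ref{eq:expand2},
\begin{align}
g_j(O_{j-1}+sE_j)=c\,d_j(\kappa_j+s).
\end{align}
This is positive for $s>-\kappa_j$, and $O_{j-1}\in\Lambda(g_j)$. Therefore
\begin{align}
O_j:=O_{j-1}-\frac{d_j-1}{d_j}\,\kappa_jE_j\in\Lambda(g_j),\qquad g_j(O_j)=c\,\kappa_j .
\end{align}
By the arithmetic-geometric mean inequality,
\begin{align}
g_j(O_j)\,\kappa_j^{\,d_j-1}=c\,\kappa_j^{\,d_j}\geq c\prod_i\sigma_i=g_{j-1}(O_{j-1}).
\end{align}
Chaining these inequalities for $j=1,\dots,m$ proves the lemma with $\tilde O=O_m$.
\end{proof}

\section{A bound on the largest root}
\label{app:barrier}

We recall the barrier method of Marcus, Spielman and Srivastava \cite{MSS}. A real polynomial $P$ in several variables is \textit{real stable} if it does not vanish when all variables have positive imaginary part. A real point $z$ is \textit{above the roots} of $P$ if $P(z+y)>0$ for all entrywise non-negative $y$. At such a point, put $\Phi_P^i(z)=\partial_{z_i}P(z)/P(z)$. Let $\mathbf e_j$ be the $j$th coordinate vector. We use the following facts from Secs.~3 and~5 of Ref.~\cite{MSS}.
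\begin{enumerate}
\item[(i)] For positive semi-definite $B_j$, the polynomial $\det(z_0\one+\sum_jz_jB_j)$ is real stable. The operators $1-\partial_{z_j}$ preserve real stability.
\item[(ii)] If $P$ is real stable, $z$ is above its roots and $\Phi_P^j(z)<1$, then $z$ is above the roots of $P'=(1-\partial_{z_j})P$.
\item[(iii)] If in addition $\Phi_P^j(z)\leq1-1/\eta$ for some $\eta>0$, then $\Phi_{P'}^i(z+\eta\,\mathbf e_j)\leq\Phi_P^i(z)$ for all $i$.
\end{enumerate}
The next lemma is their root bound, with unequal step sizes and with no step in the last variable.

\begin{lem}
\label{lem:barrier}
Let $A_1,\dots,A_m\geq0$ satisfy $\sum_jA_j\leq\one$, and let $\delta\in(0,1)$. Suppose that
\begin{align}
x_j=\frac{\tr A_j}{1-\delta}+\frac1\delta\quad(j<m),\qquad x_m>\frac{\tr A_m}{1-\delta}.
\end{align}
Then $\chi[A_1/x_1,\dots,A_m/x_m](x)>0$ for all $x\geq1$.
\end{lem}

\begin{proof}
Let $P=\det(z_0\one+\sum_jz_jA_j/x_j)$ and $z=(1,-\delta x_1,\dots,-\delta x_m)$. At $z$, the argument of the determinant is $\one-\delta\sum_jA_j\geq(1-\delta)\one$. So $z$ is above the roots of $P$, and
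\begin{align}
\Phi_P^j(z)\leq\frac{\tr A_j}{(1-\delta)x_j}\qquad(j\in[m]).
\end{align}
The right-hand side equals $1-1/(\delta x_j)$ for $j<m$, and it is less than $1$ for $j=m$. For $j=1,\dots,m-1$ in turn, apply $1-\partial_{z_j}$ to the polynomial and add $\delta x_j\mathbf e_j$ to the point. By (i)--(iii), the point stays above the roots and the bounds on the $\Phi^i$ persist. Then apply (ii) with $j=m$. It shows that $(1,0,\dots,0,-\delta x_m)$ is above the roots of $\prod_{j=1}^m(1-\partial_{z_j})P$. In particular, this polynomial is positive at $(x,0,\dots,0)$ for all $x\geq1$.
\end{proof}

\section{Sharpness of the factor two}
\label{app:grid}

Let $d,r\geq2$ and consider the grid $\{0,\dots,d-1\}^r$. A \textit{line} is a set of $d$ points obtained by fixing all coordinates but one, which we call its direction. There are $m=rd^{r-1}$ lines, and each point lies on $r$ of them. Let $\cK$ have an orthonormal basis indexed by the points. For each line $\ell$, let $\cH_\ell\cong\mathbb{C}^d$ have an orthonormal basis indexed by the points of $\ell$. Put
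\begin{align}
w_\ell=\sum_{x\in\ell}\ket x\otimes\ket x\in\cK\otimes\cH_\ell,\qquad H=\sum_\ell\proj{w_\ell},
\end{align}
with $H$ acting on $\cK\otimes\bigotimes_\ell\cH_\ell$. Then $\|w_\ell\|^2=d$ and $\sum_\ell A_\ell=r\one$, so Thm.~\ref{thm:monogamy} gives $\|H\|\leq(\sqrt r+\sqrt d)^2$. The next lemma shows that this is asymptotically attained when $r$ and $d$ are both large.

\begin{lem}
\label{lem:grid}
For every integer $L$ with $1\leq L<r$, we have $\|H\|\geq(1-1/L)\big(\sqrt{r-L}+\sqrt{d-1}\big)^2$.
\end{lem}

\begin{proof}
A basis vector of $\cK\otimes\bigotimes_\ell\cH_\ell$ specifies the position of a walker on the grid and the position of a marker on each line. The operator $\proj{w_\ell}$ annihilates this vector unless the marker of $\ell$ is at the position of the walker. In that case, it maps the vector to the sum of the $d$ configurations obtained by moving the walker and that marker together to a point of $\ell$. In particular, $H$ has non-negative entries.

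Start with the walker at the origin, and with each marker at the point of its line whose varying coordinate is $0$. A \textit{step} chooses a direction that has not been used before, takes the line in that direction through the walker, and moves the walker and the marker of that line to one of its other $d-1$ points. Before the step, that marker is indeed at the position of the walker, because it has not been moved and the walker has coordinate $0$ in every unused direction.

Different sequences of steps lead to different configurations. To see this, note that the displaced markers sit at the successive positions of the walker, and that the position after $i$ steps has exactly $i$ nonzero coordinates. So the number $N_i$ of configurations reached in $i$ steps satisfies $N_{i+1}=(r-i)(d-1)N_i$. Let $\xi_i$ be the normalized sum of these configurations. The $\xi_i$ are orthonormal, and for $1\leq i\leq L$,
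\begin{align}
\bra{\xi_i}H\ket{\xi_i}\geq(r-i)+(d-1),\qquad
\bra{\xi_{i+1}}H\ket{\xi_i}\geq\sqrt{N_{i+1}/N_i}=\sqrt{(r-i)(d-1)} .
\end{align}
In the first inequality, $r-i$ comes from the lines through the walker in unused directions, and $d-1$ comes from the line used in the last step. The expectation of $H$ in the unit vector $L^{-1/2}\sum_{i=1}^L\xi_i$ is therefore at least
\begin{align}
(r-L)+(d-1)+2(1-1/L)\sqrt{(r-L)(d-1)},
\end{align}
which implies the claim.
\end{proof}

\begin{prop}
\label{prop:sharp}
For each $d\geq2$ there is an alignment operator $X$ with $Q=\one/d$, whose $m=d^d$ terms have equal weights and distinct single qudits as backgrounds, such that for $k=d^d$,
\begin{align}
\|X\|_{(k)}\geq(2-o(1))\,\|\Xal\|_{(k)}\qquad\text{as }d\to\infty .
\end{align}
\end{prop}

\begin{proof}
Take $r=d$, so that there are $m=d^d$ lines and $k=d^d$ points. Lem.~\ref{lem:grid} with $L=\lfloor\sqrt d\rfloor$ gives $\|H\|\geq(4-o(1))d$. As in the proof of Thm.~\ref{thm:monogamy}, there are vectors $\phi_\ell\in\bigotimes_{\ell'\neq\ell}\cH_{\ell'}$ with
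\begin{align}
\sum_\ell\|\phi_\ell\|^2=1,\qquad\Big\|\sum_\ell w_\ell\otimes\phi_\ell\Big\|^2=\|H\| .
\end{align}

We equalize their norms by symmetry. Let $\mathcal G$ be the group of permutations of the grid generated by permuting the coordinates and permuting the values of any one coordinate. It acts transitively on the lines. Relabeling points and lines by $g\in\mathcal G$ is a unitary that sends $w_\ell\otimes\phi_\ell$ to $w_{g\ell}\otimes\phi^g_{g\ell}$, for a vector $\phi^g_{g\ell}$ of the same norm as $\phi_\ell$. Let $\cH_0$ consist of enough further qudits to contain orthonormal vectors $\ket g$ for $g\in\mathcal G$, and put
\begin{align}
\psi_\ell=\sqrt{\frac m{|\mathcal G|}}\ \sum_{g\in\mathcal G}\ket g\otimes\phi_\ell^g .
\end{align}
By transitivity each $\psi_\ell$ is a unit vector, and $\|\sum_\ell w_\ell\otimes\psi_\ell\|^2=m\|H\|$.

Since $WW^*=\sum_\ell A_\ell=d\one$, the operator $O$ in Eq.~\ref{eq:pairing} is $d$ times a projector of rank $k$. Hence $\|G_\psi\|_{(k)}\geq m\|H\|/d\geq(4-o(1))m$. Now let
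\begin{align}
X=\frac1m\sum_\ell\proj{\psi_\ell}\otimes\frac{\one}{d}=\frac{V_\psi V_\psi^*}{md}.
\end{align}
Then $\|X\|_{(k)}\geq(4-o(1))/d$. On the other hand, Eq.~\ref{eq:aligned-spectrum} gives $\|\Xal\|_{(k)}=(m+k-1)/(md)<2/d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bhatia}
R.~Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{Platypus}
F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith, and J.~A. Smolin, \emph{The platypus of the quantum channel zoo}, IEEE Trans. Inf. Theory \textbf{69} (2023), 3825--3849.

\bibitem{ASW}
R.~G. Ahmed, G.~Smith, and P.~Wu, \emph{Single-letter one-way distillable entanglement for non-degradable states}, arXiv:2603.23417 (2026).

\bibitem{AK}
M.~A. Alhejji and E.~Knill, \emph{Towards a resolution of the spin alignment problem}, Commun. Math. Phys. \textbf{405} (2024), 119; arXiv:2307.06894.

\bibitem{Alhejji}
M.~A. Alhejji, \emph{Refining Ky Fan's majorization relation with linear programming}, Ann. Henri Poincar\'e \textbf{27} (2026), 909--932; arXiv:2410.18254.

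\bibitem{SongChen}
Z.~Song and L.~Chen, \emph{A counterexample to the strong spin alignment conjecture}, arXiv:2603.25410 (2026).

\bibitem{AKP}
M.~A. Alhejji and C.~Kelson-Packer, \emph{A majorization relation for a sum of two tensor products of positive semidefinite operators}, arXiv:2607.07913 (2026).

\bibitem{Mitra}
S.~Mitra, \emph{Entropy minimization by spin alignment on three quantum systems}, arXiv:2612.42933 (2026).

\bibitem{Tripodo}
Tripodo, \emph{Coherent information of platypus channels: exact additivity and the one-qutrit-environment bound}, Hexagon 2612.04149v2 (2026), as cited in Ref.~\cite{Mitra}.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math. \textbf{182} (2015), 327--350.

\bibitem{SWTF}
Z.~Song, X.~Wang, M.~Tomamichel, and K.~Fang, \emph{Approximate majorization and high-order capacity of quantum depolarizing channels}, arXiv:2609.37240 (2026).

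\bibitem{BKSSS}
G.~Blekherman, M.~Kummer, R.~Sanyal, K.~Shu, and S.~Sun, \emph{Linear principal minor polynomials: hyperbolic determinantal inequalities and spectral containment}, arXiv:2112.13321 (2021).

\bibitem{BB}
J.~Borcea and P.~Br\"and\'en, \emph{Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products}, Duke Math. J. \textbf{143} (2008), 205--223.

\bibitem{Sra}
S.~Sra, \emph{The generalized Lax conjecture holds for mixed determinants}, arXiv:2611.40757 (2026).

\bibitem{Gurvits}
L.~Gurvits, \emph{Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all}, Electron. J. Combin. \textbf{15} (2008), R66.

\bibitem{Garding}
L.~G\aa rding, \emph{An inequality for hyperbolic polynomials}, J. Math. Mech. \textbf{8} (1959), 957--965.

\bibitem{Renegar}
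J.~Renegar, \emph{Hyperbolic programs, and their derivative relaxations}, Found. Comput. Math. \textbf{6} (2006), 59--79.

\bibitem{Oppenheim}
A.~Oppenheim, \emph{Inequalities connected with definite Hermitian forms}, J. London Math. Soc. \textbf{5} (1930), 114--119.

\bibitem{Jorquera}
Z.~Jorquera, A.~Kolla, S.~Kordonowy, J.~S. Sandhu, and S.~Wayland, \emph{Monogamy of entanglement bounds and improved approximation algorithms for qudit Hamiltonians}, arXiv:2410.15544 (2024).

\end{thebibliography}
\end{document}
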